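# Learned aspirations can promote cooperation in arbitrarily large well-mixed populations as in regular expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Kroumi's mixed update rule, an individual whose payoff falls short of its aspiration tends to imitate a successful neighbor. In a large well-mixed population, weak selection then favors cooperation only if cooperators are assumed to aspire to less than defectors. We show that this gap can be learned by individuals who treat the two strategies alike. Each one aspires to the average payoff that it has itself earned with the strategy it is not using.

Consider the additive Prisoner's Dilemma with a small fixed selection intensity, a small fixed mutation rate, and initial aspirations that are optimistic and slowly revised. If $b/c>4$, then with high probability the time-averaged frequency of cooperation comes close to one and stays there forever. The time needed does not depend on the population size, even when everybody defects at the start. This holds in all sufficiently large well-mixed populations, and on all regular graphs whose nontrivial normalized eigenvalues are small enough. If $b/c<4$, defection prevails in the same populations. The positive result extends to synergistic dilemmas. For rare mutation and weak selection we find the exact condition on every connected regular graph. For degree $k$ and a large population it is $b/c>4k/(k+2)$.

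**Keywords and phrases**: Cooperation; Aspiration; Imitation; Learning; Well-mixed population; Expander graph

**Mathematics Subject Classification (2020)**: Primary 91A22; Secondary 60K35, 91A26

## 1 Introduction

Evolutionary game theory describes how the frequencies of strategies respond to their payoffs. In a well-mixed population playing the Prisoner's Dilemma, defectors earn more than cooperators at every moment, so imitation of success removes cooperation. Population structure can reverse this. Under death-birth updating on a large regular graph of degree $k$, weak selection favors cooperation if the benefit $b$ and the cost $c$ satisfy $b/c>k$ (Ohtsuki *et al.* [1], Chen [2]; see Allen *et al.* [3] for general graphs). The effect fades as the connectivity grows.

A second family of update rules lets individuals compare their payoffs with an aspiration. With fixed aspirations and weak selection, the usual rules of this family select the risk-dominant strategy, here defection, whatever the structure (Zhou *et al.* [4]). Lim and Wittek [5] obtain almost full cooperation in a well-mixed population, but their rule singles out one strategy: it tells dissatisfied individuals to cooperate.

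The two families can be combined by letting dissatisfaction trigger imitation (Liu *et al.* [6]). Kroumi [7] analyzed such a rule with one aspiration for each strategy. He found that weak selection favors cooperation in a large population if

$$\Delta\alpha+\frac{2b}{k}>3c,\tag{1}$$

where $\Delta\alpha$ is the mean aspiration of defectors minus that of cooperators. A well-mixed population can therefore favor cooperation, provided that $\Delta\alpha>3c$. This gap is a parameter of the model, and it gives cooperation a direct advantage. Can it arise among individuals who have no preference for either strategy?

We show that it can. We keep Kroumi's rule and let each individual aspire to what it has earned, on average, with the other strategy. This is a version of the comparison level for alternatives of Thibaut and Kelley [8]. There is no reputation, punishment, partner choice or foresight. Nevertheless, under weak selection and with optimistic initial aspirations, the critical ratio in a well-mixed population is $b/c=4$.

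It is known that remembered payoffs can help cooperation. The closest earlier works are those of Bergin and Bernhardt [9] and of Banchio and Mantegazza [10]. The first shows that imitation of the best historical average, with long memory, selects the efficient symmetric outcome for a fixed set of players as noise vanishes. The second explains how two reinforcement learners can cooperate by synchronizing their actions, so that each associates defection with mutual defection. The same statistical effect drives our result. Adaptive aspirations are also known to give cooperation between two players (Karandikar *et al.* [11]), and partial cooperation, below one half, in a large population (Palomino and Vega-Redondo [12]).

Our main theorem goes further in that it gives almost full cooperation, for all time, in a population of unbounded size, with private memories and with every individual parameter held fixed. In particular the mutation rate is fixed, so the population typically contains many mutants and stochastic stability does not apply. A population that settled at an intermediate frequency would teach its members that defection pays. We prove that it does not settle there. In the additive game, the reason is a positive frequency dependence in Kroumi's rule which is of second order in the selection intensity, and so cannot be seen in (1).

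Section 2 describes the model and Section 3 states the results. Section 4 treats the additive Prisoner's Dilemma, and Section 5 is a discussion. The proofs are in Appendices A, B and C.

## 2 Model

The population consists of $N\ge3$ individuals on the nodes of a simple connected graph of constant degree $k$. Let $A$ be the adjacency matrix divided by $k$. Let $\lambda$ be the largest modulus of an eigenvalue of $A$ on the vectors of sum zero. A well-mixed population is the complete graph, for which $\lambda=1/(N-1)$.

Write $\eta_i=1$ if individual $i$ cooperates and $\eta_i=0$ if it defects. The frequency of cooperators is $x=N^{-1}\sum_i\eta_i$ in the population and $f_i=(A\eta)_i$ among the neighbors of $i$. With the usual payoffs $R,S,T,P$, put

$$\pi_C(f)=fR+(1-f)S,\qquad \pi_D(f)=fT+(1-f)P.$$

The payoff $\Pi_i$ is $\pi_C(f_i)$ for a cooperator and $\pi_D(f_i)$ for a defector. Fitness is $1+\delta\Pi_i$, where the selection intensity $\delta>0$ is small enough to keep it positive.

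Each individual reconsiders its strategy at rate one. If its aspiration is $\alpha_i$, it decides to imitate with probability $h(\Pi_i-\alpha_i)$, where $h(w)=1/(1+e^{\delta w})$. It then copies a neighbor chosen in proportion to fitness. This is the rule of [7] in continuous time. Each individual also mutates to the other strategy at rate $u\in(0,1]$. Thus $i$ switches at rate

$$r_i=u+h(\Pi_i-\alpha_i)\,\frac{\sum_jA_{ij}(1+\delta\Pi_j)\mathbf 1\{\eta_j\ne\eta_i\}}{\sum_jA_{ij}(1+\delta\Pi_j)}.\tag{2}$$

Individual $i$ keeps two private records, its average payoffs as a cooperator and as a defector:

$$y_i(t)=\frac{qt_0+\int_0^t\eta_i\Pi_i\,ds}{t_0+\int_0^t\eta_i\,ds},\qquad z_i(t)=\frac{qt_0+\int_0^t(1-\eta_i)\Pi_i\,ds}{t_0+\int_0^t(1-\eta_i)\,ds}.\tag{3}$$

Both start from the same value $q$, which carries the weight of $t_0\ge1$ units of experience. The aspiration is the record of the strategy not in use:

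$$\alpha_i=z_i\ \text{ if }\eta_i=1,\qquad \alpha_i=y_i\ \text{ if }\eta_i=0.\tag{4}$$

Equations (2)–(4) are unchanged if the names of the strategies are exchanged.

## 3 Long-run frequency of cooperation

We measure cooperation by the time average

$$X(t)=\frac1t\int_0^tx(s)\,ds.$$

### 3.1 First regime: fixed mutation rate

Consider a Prisoner's Dilemma that is additive or synergistic:

$$T>R>P>S,\qquad R+P\ge S+T.\tag{5}$$

Put $a=R-P-3(P-S)$.

**Theorem 1.** *Assume (5) and $R<q\le T$. There is $\delta_0>0$, depending only on the game, with the following property. For every $\delta\in(0,\delta_0]$ and $\varepsilon\in(0,1)$ there is $u_0>0$, and for every $u\in(0,u_0]$ there are $\lambda_0>0$ and $t_*\ge1$, such that the statements below hold for every $t_0\ge t_*$, every regular graph with $\lambda\le\lambda_0$, and every initial configuration.*

*(i) If $a>0$, then with probability at least $1-\varepsilon$,*

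$$X(t)\ge1-\varepsilon-\frac{8(T-P)}{a}\cdot\frac{t_0}{t}\qquad\text{for all }t>0.\tag{6}$$

*(ii) If $R-P<3(T-R)$, then $\limsup_{t\to\infty}X(t)\le\varepsilon$ almost surely.*

None of the constants depends on $N$ or $k$. The proof is in Appendices A and B.

**Case 1: well-mixed populations.** The theorem applies to every $N\ge1+1/\lambda_0$.

**Case 2: regular graphs of high degree.** For fixed $k\ge3$, a uniformly random $k$-regular graph has $\lambda\le2/\sqrt k$ with probability tending to one as $N\to\infty$ (Friedman [13]). The theorem therefore applies to almost all large regular graphs of any sufficiently high degree.

The following picture guides the proof. The private records stay close to two common values $y$ and $z$. Apart from mutation, $x$ then moves at approximately the speed

$$\frac\delta4\,x(1-x)\big[y-z+3(\pi_C(x)-\pi_D(x))\big].$$

While nearly everybody defects, $z$ falls toward $P$ and $y$ hardly changes, until cooperation invades. While nearly everybody cooperates, rare mutants slowly raise $z$, until cooperation collapses. The collapse is comparatively brief, because now everybody is sampling defection. Positive frequency dependence makes both transitions abrupt. Almost all experience of cooperation is therefore gained among cooperators, and $y$ does not fall much below $R$.

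**Conclusion 1:** *In the setting of Theorem 1, a population of defectors learns to cooperate almost all the time if $R-P>3(P-S)$, however large it is.*

### 3.2 Second regime: rare mutation

For rare mutation we can treat every regular graph and every game. Consider the model without mutation in which cooperators aspire to $P$ and defectors to $R$. Let $\rho_C$ and $\rho_D$ be the fixation probabilities of a single cooperator and of a single defector, placed uniformly at random.

**Theorem 2.** *Fix a connected regular graph, any payoffs $R,S,T,P$, and $\delta,q,t_0$. There is a constant $K$, independent of $u$, such that almost surely*

$$\limsup_{t\to\infty}\Big|X(t)-\frac{\rho_C}{\rho_C+\rho_D}\Big|\le Ku.$$

*Moreover, as $\delta\to0$ on a fixed graph,*

$$\rho_C-\rho_D=\frac{\delta}{4N}\Big[\Big(5N-12+\frac{2N}k\Big)(R-P)+\Big(3N-\frac{2N}k\Big)(S-T)\Big]+O(\delta^2).\tag{7}$$

The proof is in Appendix C. In the notation of Tarnita *et al.* [14], the bracket is positive exactly when

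$$\sigma R+S>T+\sigma P,\qquad \sigma=\frac{(5k+2)N-12k}{(3k-2)N}.$$

**Conclusion 2:** *For rare mutation and weak selection in a large population, learned aspirations give the structure coefficient $(5k+2)/(3k-2)$. Equal fixed aspirations give $(3k+2)/(3k-2)$ [7]. In a well-mixed population the coefficient rises from $1$ to $5/3$.*

## 4 Example: the additive Prisoner's Dilemma

Let $R=b-c$, $S=-c$, $T=b$ and $P=0$, with $b>c>0$. The two parts of Theorem 1 now meet: (i) applies if $b/c>4$, and (ii) applies if $b/c<4$. In the first case, (6) reads

$$X(t)\ge1-\varepsilon-\frac{8b}{b-4c}\cdot\frac{t_0}t.$$

For rare mutation, the bracket in (7) is positive exactly when

$$\Big(N+\frac{2N}k-6\Big)b>(4N-6)c.$$

For large $N$ this is condition (1) with the learned gap $\Delta\alpha=b-c$. The table compares the critical ratios for rare mutation, weak selection and large $N$.

| Update rule | Degree $k$ | Well-mixed |
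|---|---|---|
| Death-birth [1] | $k$ | never favored |
| Mixed rule, equal fixed aspirations [7] | $3k/2$ | never favored |
| Mixed rule, learned aspirations | $4k/(k+2)$ | $4$ |

**Conclusion 3:** *Under weak selection, the critical ratio of a large well-mixed population is $4$. This is true for rare mutation and, under the assumptions of Theorem 1, for a fixed mutation rate.*

## 5 Discussion

The aspiration gap in (1) need not be assumed. It can result from experience, and it can sustain cooperation with no help from population structure.

Both sources of information are needed. With a common fixed aspiration, the proof of Theorem 1(ii) shows that defection prevails in every game satisfying (5). If dissatisfied individuals switch instead of imitating, all switching rates are $u+1/2+O(\delta)$, and the long-run frequency of cooperation is $1/2+O(\delta)$. In our model, imitation makes individuals act together, and memory then credits each strategy with the payoff of its collective use.

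Theorem 1 has limits. It concerns time averages and allows short collapses of cooperation. It uses optimistic initial records and lifetime averages, and we have not treated discounted memory. At a fixed mutation rate it says nothing about lattices, about games with $R+P<S+T$, or about the range $3(T-R)\le R-P\le3(P-S)$.

## Appendix A: Reduction to three variables

In Appendices A and B we assume (5) and $R<q\le T$, so all records lie in $[S,T]$. We take $\delta$ and $u$ below constants that depend only on the game. In particular, the ratio of any two fitnesses is at most $2$, and $r_i\le2$. Since $A$ has trace zero, $1/N\le\lambda$.

Constants $K$, and those implied by $O(\cdot)$, depend only on the game. Constants $K_u$ may also depend on $\delta$ and $u$. We write $\hat t=t+t_0$, and a bar denotes an average over individuals. The drift of a quantity $F$ is $\mathcal LF$, so that $F-\int\mathcal LF\,ds$ is a martingale.

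Let $M$ be a martingale, in continuous or discrete time, with $M_0=0$ and $\mathbb EM_t^2\le vt$. Doob's inequality on the intervals $2^jt_0\le\hat t\le2^{j+1}t_0$ gives

$$\mathbb E\sup_{t\ge0}\frac{M_t^2}{\hat t^{\,2}}\le\frac{16v}{t_0},\qquad \frac{M_t}t\to0\ \text{ almost surely.}\tag{A1}$$

### A.1 The pooled dynamics

Put

$$n_C=t_0+\int_0^tx\,ds,\qquad n_D=t_0+\int_0^t(1-x)\,ds,\qquad V=\int_0^tx(1-x)\,ds.$$

Define the pooled records

$$\begin{aligned}y&=\frac{qt_0+\int_0^tx\pi_C(x)\,ds}{n_C}=R+\frac{(q-R)t_0-(R-S)V}{n_C},\\ z&=\frac{qt_0+\int_0^t(1-x)\pi_D(x)\,ds}{n_D}=P+\frac{(q-P)t_0+(T-P)V}{n_D}.\end{aligned}\tag{A2}$$

They satisfy

$$\dot y=\frac{x(\pi_C(x)-y)}{n_C},\qquad\dot z=\frac{(1-x)(\pi_D(x)-z)}{n_D},\qquad|\dot y|+|\dot z|\le\frac K{t_0}.\tag{A3}$$

With payoffs evaluated at $x$ and $\pi=x\pi_C+(1-x)\pi_D$, define

$$r^+=u+h(\pi_D-y)\frac{x(1+\delta\pi_C)}{1+\delta\pi},\qquad r^-=u+h(\pi_C-z)\frac{(1-x)(1+\delta\pi_D)}{1+\delta\pi}.\tag{A4}$$

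These rates give the drift

$$\mu(x,y,z)=(1-x)r^+-xr^-=u(1-2x)+x(1-x)\Gamma(x,y,z),$$

where

$$\Gamma=\frac{h(\pi_D-y)(1+\delta\pi_C)-h(\pi_C-z)(1+\delta\pi_D)}{1+\delta\pi}.$$

**Lemma 1.** *For small $\delta$, uniformly on $[0,1]\times[S,T]^2$:*

*(a) $\Gamma=\frac\delta4[y-z+3(\pi_C-\pi_D)]+O(\delta^2)$;*

*(b) $\partial_y\Gamma$ and $-\partial_z\Gamma$ lie in $[\delta/6,\delta/3]$;*

*(c) if $a>0$, then $\partial_x\Gamma\ge\gamma$ for some $\gamma=\gamma(\delta)>0$.*

*Proof.* The function $\Gamma$ is analytic in $(\delta,x,y,z)$, so its expansion in $\delta$ may be differentiated. We have $h(w)=\frac12-\frac{\delta w}4+O(\delta^3)$. This gives (a) and (b), and also (c) when $R+P>S+T$.

If $R+P=S+T$, put $b=T-P$, $c=P-S$ and $\Delta=y-z$. Then $\pi_C=\pi_D-c$, and

$$\Gamma=\frac\delta4(\Delta-3c)+\frac{\delta^2}4\big[\Delta\,\pi_D-cy-(\Delta-3c)\pi\big]+O(\delta^3).$$

Since $\pi_D'=b$ and $\pi'=b-c$,

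$$\partial_x\Gamma=\frac{\delta^2c}4\big[\Delta+3(b-c)\big]+O(\delta^3).$$

As $\Delta\ge-b-c$, the bracket is at least $2b-4c$. This is positive because $a=b-4c>0$. ∎

### A.2 Private records follow the pooled records

**Lemma 2.** *Fix small $\delta$ and $u$, let $\nu=u/48$, and let $\chi>0$. As $\lambda\to0$ and $t_0\to\infty$, uniformly in the graph and the initial configuration, the probability tends to one that for all $t\ge0$,*

$$t_0+V\ge\nu\hat t,\qquad|\mathcal Lx-\mu(x,y,z)|\le\chi,\qquad\int_0^t\mu^2\,ds\le\chi\hat t,\tag{A5}$$

*and at most $3N\hat t$ switches occur by time $t$.*

*Proof.* **Step 1: both strategies are sampled.** By (2),

$$|\mathcal Lx-u(1-2x)|\le\frac2N\sum_i|f_i-\eta_i|\le4\min(x,1-x)\le8x(1-x).$$

Hence $\mathcal L[x(1-x)]\ge u-12x(1-x)-2/N$. Suppose that $2/N\le u/2$. By (A1), with probability tending to one the martingale part of $x(1-x)$ has modulus at most $u\hat t/4$ for all $t$. Integration then gives $12(t_0+V)\ge u\hat t/4$, the first inequality of (A5). The pathwise bounds in Steps 4 and 5 are made on this event.

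**Step 2: errors in the rates.** Put

$$\zeta_i=\eta_i-x,\qquad d_i=|f_i-x|+\sum_jA_{ij}|f_j-x|.$$

Since $f_i-x=(A\zeta)_i$, the Cauchy–Schwarz inequality gives $\bar d\le2\lambda\sqrt{x(1-x)}\le\lambda$ in every configuration.

Let $\ell_i=d_i+|r_i-r^+|$ for a defector and $\ell_i=d_i+|r_i-r^-|$ for a cooperator. We have

$$\sum_jA_{ij}\eta_j(1+\delta\Pi_j)=x(1+\delta\pi_C(x))+O(d_i),$$

and similarly for defecting neighbors. So the fraction in (2) differs by $O(d_i)$ from the corresponding fraction in (A4), which is at most $2|\zeta_i|$. Since $|h'|\le\delta$,

$$\ell_i\le Kd_i+K\delta|\zeta_i|\big(|y_i-y|+|z_i-z|\big).\tag{A6}$$

With $r=r^++r^-$, we have $\mathcal L\eta_i=r^+-r\eta_i+O(\ell_i)$. Therefore

$$\mathcal Lx=\mu+O(\bar\ell),\qquad\mathcal L\zeta_i=-r\zeta_i+O(\ell_i+\bar\ell).\tag{A7}$$

**Step 3: an individual's experience is representative.** We use a perturbed test function (see [15]). Let $w(x)=1$ or $w(x)=x$. For fixed $y,z$, let $\xi_s\in[0,1]$ solve $\dot\xi=\mu(\xi,y,z)$ with $\xi_0=x$. Define

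$$\phi(x,y,z)=\int_0^\infty w(\xi_s)\exp\Big(-\int_0^sr(\xi_v,y,z)\,dv\Big)ds.$$

Then $r\phi-\mu\,\partial_x\phi=w$.

Here $r=2u+\frac12+O(\delta)\ge\frac13$, while the first two derivatives of $\mu$ are $O(\delta+u)$. The first two derivatives of $\xi_s$ in $(x,y,z)$ are thus at most $Ke^{s/6}$, and the first derivatives are at most $Ke^{s/12}$. Differentiating under the integral shows that the $C^2$ norm of $\phi$ is at most $K$, independently of $\delta$ and $u$.

A switch changes $\phi$ by $O(1/N)$. It changes $\zeta_i$ by $1/N$ unless it occurs at $i$. By (A3) and (A7),

$$\mathcal L(\zeta_i\phi)=-\zeta_iw(x)+O\big(\ell_i+\bar\ell+N^{-1}+t_0^{-1}\big),$$

and the martingale part $M_{i,w}$ has second moment at most $Kt$. Put

$$m_i=\frac1N+\frac1{t_0}+\sum_w\sup_t\frac{|M_{i,w}(t)|}{\hat t},\qquad G_i(t)=m_i\hat t+\int_0^t\ell_i\,ds.$$

By (A1), $\mathbb E\bar m\le N^{-1}+Kt_0^{-1/2}$. Integrating the drift identity gives

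$$\Big|\int_0^t\zeta_i\,ds\Big|+\Big|\int_0^t\zeta_ix\,ds\Big|+\int_0^td_i\,ds\le K(G_i+\bar G).\tag{A8}$$

**Step 4: closing the estimate.** The numerators of $y_i$ and $y$ differ by $\int\zeta_i\pi_C(x)\,ds+O(\int d_i\,ds)$. Their denominators differ by $\int\zeta_i\,ds$. Both ratios are bounded. By (A8), the product of $|y_i-y|$ with either denominator is therefore at most $K(G_i+\bar G)$. The same holds for $z_i$ and $z$.

Introduce the clock

$$U_i=t_0+\int_0^t\big(|\zeta_i|+2x(1-x)\big)ds.$$

The integrand is at most $\eta_i+3x$, and also at most $(1-\eta_i)+3(1-x)$. So $U_i$ is at most three times the sum of the denominators of $y_i$ and $y$, and likewise for $z_i$ and $z$. For $\delta$ below a constant depending only on the game, (A6) gives

$$\ell_i\le Kd_i+\frac18(G_i+\bar G)\frac{\dot U_i}{U_i}.\tag{A9}$$

Note also that

$$\bar U=t_0+4V\le2U_i,\qquad\nu\hat t\le U_i\le2\hat t.$$

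Fix a finite horizon and let $H$ be the supremum of $\bar G/\bar U$ up to that horizon. By (A9),

$$\frac d{dt}\big(G_iU_i^{-1/8}\big)\le U_i^{-1/8}\Big(m_i+Kd_i+\frac H4\dot U_i\Big).$$

Integrating,

$$G_i(t)\le2m_i\hat t+\int_0^t\Big(\frac{2\hat t}{\nu\hat s}\Big)^{1/8}(m_i+Kd_i)\,ds+\frac27HU_i(t).$$

The kernel does not depend on $i$. Averaging over $i$ gives $\bar G\le K_u(\bar m+\lambda)\hat t+\frac27H\bar U$. Hence $H\le K_u(\bar m+\lambda)$, whatever the horizon. Averaging (A9) now gives

$$\sup_{t\ge0}\bar\ell(t)\le K_u(\bar m+\lambda).$$

The right side tends to zero in probability. With (A7), this proves the second inequality of (A5).

**Step 5: the remaining bounds.** For $\Psi(x,y,z)=\int_0^x\mu(v,y,z)\,dv$ we have

$$\mathcal L\Psi=\mu^2+O(\bar\ell+N^{-1}+t_0^{-1}).$$

Since $\Psi$ is bounded, (A1) gives the third inequality of (A5). The number of switches has rate at most $2N$, so its bound also follows from (A1). ∎

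## Appendix B: Proof of Theorem 1

Sections B.1–B.4 prove part (i). The argument is a stochastic counterpart of the analysis of relaxation oscillations [16]. We must also control the exceptional transitions that occur over an infinite time horizon. From now on $K$ may depend on $q$.

### B.1 Parameters and a priori bounds

By (5), $S-P\le\pi_C-\pi_D\le R-T$. Fix $\delta$ small enough for Appendix A and such that, by Lemma 1(a),

$$\Gamma\ge\frac{\delta a}{32}\quad\text{if }y-z\ge R-P-\frac{3a}4,\tag{B1}$$

$$\Gamma\le-\frac{\delta(T-R)}8\quad\text{if }y-z\le2(T-R).\tag{B2}$$

Let $J=4(T-P)/a$. Choose $\theta>0$ small in terms of the game, $q$, $\delta$ and $\varepsilon$. In particular, require $8J\theta\le\varepsilon$ and $4\gamma\theta\le\delta(T-R)$. Then fix a small $u\le\min(\gamma\theta^2/8,\ \delta a/128)$. The number $\chi$ is chosen next, and $\lambda_0$ and $t_*$ last.

For $x\in[\theta,1-\theta]$ we have $x(1-x)\ge\theta/2$. The choice of $u$ gives, on this interval,

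$$\pm\Gamma\ge\frac{\gamma\theta}2\ \Longrightarrow\ \pm\mu\ge u,\qquad\qquad\partial_x\frac{\mu}{x(1-x)}\ge\gamma-\frac{2u}{\theta^2}\ge\frac\gamma2.\tag{B3}$$

Let $\tau_1$ be the first time that a conclusion of Lemma 2 fails. Let

$$\tau_2=\inf\{t:\ V\ge4\theta\hat t\ \text{ or }\ z\le P+a/4\},\qquad\tau=\min(\tau_1,\tau_2).$$

Up to time $\tau_2$, (A2) gives $n_D\le J(t_0+V)$. Hence $\hat t\le n_C+n_D\le(1+J)n_C+4J\theta\hat t$. For small $\theta$ it follows that

$$n_D\le J(t_0+V),\qquad n_D\le\hat t\le4Jn_C,\qquad V\le16J\theta n_C,\qquad y\ge R-\frac a4.\tag{B4}$$

If $\tau_2=\infty$, then $\int_0^t(1-x)\,ds\le n_D\le\varepsilon t+2Jt_0$ for all $t$, which is (6). It remains to prove that $\tau_2=\infty$ with probability at least $1-\varepsilon$.

### B.2 Learning reinforces a transition that has begun

**Lemma 3.** *Fix $x'\in[0,1]$. Before $\tau_2$, the function $t\mapsto\Gamma(x',y(t),z(t))$ is nondecreasing while $x\le3\theta$. It is nonincreasing while it is positive and $1-3\theta\le x\le1-\theta$.*

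*Proof.* Suppose that $x\le3\theta$. By (A3), (B4) and $z\ge P+a/4$,

$$\dot z\le-\frac a{8n_D},\qquad\dot y\ge-\frac{K\theta}{n_D}.$$

For small $\theta$ we get $\dot y\ge\dot z/2$, and Lemma 1(b) gives the first claim.

In the second situation, (B2) implies $z\le T-2(T-R)$. Hence $\dot z\ge\theta(T-R)/n_D$ for small $\theta$. If $y\ge R$, then $\dot y\le0$. If $y<R$, then (A2) gives $(q-R)t_0<(R-S)V$, so $n_D\le KV$ by (B4). In that case

$$n_D\,\dot y\le\frac{n_D(R-y)}{n_C}\le\frac{KV^2}{n_C^2}\le K\theta^2.$$

In both cases $\dot y\le\dot z/2$ for small $\theta$, and Lemma 1(b) applies again. ∎

An *excursion* is a maximal time interval during which $x\in(\theta,1-\theta)$. A state with $x$ in this interval is *$\beta$-ready* if

$$\mu(\cdot,y,z)\ge\beta\ \text{ on }[x,1-\theta],\qquad\text{or}\qquad\mu(\cdot,y,z)\le-\beta\ \text{ on }[\theta,x].$$

The *launch* of an excursion is the first time in it, if any, at which the state is $u$-ready.

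**Lemma 4.** *Let $N>1/\theta$. At any time before $\tau$ at which $x\in[3\theta,1-3\theta]$, the current excursion has been launched.*

*Proof.* An excursion in progress at time zero is launched at once, by $y=z$, (B2) and (B3). For the others, let $x_1\in(\theta,2\theta]$ be a multiple of $1/N$.

An excursion that starts from below visits $x_1$ before it reaches $3\theta$. If $\Gamma(x_1,y,z)\le-\gamma\theta/2$ at the first visit, the state is $u$-ready by Lemma 1(c) and (B3). Otherwise Lemma 3 keeps $\Gamma(x_1,y,z)$ above $-\gamma\theta/2$ until $x\ge3\theta$ for the first time. At that time $\Gamma\ge\gamma\theta/2$ on $[3\theta,1]$, so the state is $u$-ready.

An excursion that starts from above visits $1-x_1$ before it reaches $1-3\theta$. If $\Gamma(1-x_1,y,z)\ge\gamma\theta/2$ at the first visit, the state is $u$-ready. Otherwise Lemma 3 keeps this value at most $\gamma\theta/2$ until $x\le1-3\theta$ for the first time. Then $\Gamma\le-\gamma\theta/2$ on $[0,1-3\theta]$, and the state is $u$-ready. ∎

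### B.3 Duration of excursions

**Lemma 5.** *For every $\beta\in(0,1)$ there is $\kappa(\beta)>0$ such that the following holds when $\chi$ and $1/t_0$ are small enough. Suppose that the state is $\beta$-ready at a stopping time $s_0<\tau$. With conditional probability at least $1-e^{-\kappa(\beta)N}$, the excursion ends or $\tau$ occurs by time $s_0+8/\beta$, and $|\mu|\ge\beta/2$ until then.*

*Proof.* We treat the upward case, the other being symmetric. Put $L=8/\beta$. The function $\mu$ is $1$-Lipschitz in each variable. By (A3), for large $t_0$ we have $\mu\ge\beta/2$ on

$$I=[x(s_0)-\beta/4,\ 1-\theta]\cap[0,1]$$

throughout $[s_0,s_0+L]$.

Let $M$ be the martingale part of $x$, started at $s_0$. Its jumps have size $1/N$ and total rate at most $2N$. So $\exp(-vNM_t-2Nv^2(t-s_0))$ is a supermartingale for $0<v\le1$. Taking $v=\beta/(32L)$ shows that $M>-\beta/8$ throughout the time interval, except with probability $\exp(-N\beta^2/(512L))$.

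On this event, and for $\chi\le\beta/4$,

$$x(t)\ge x(s_0)+\frac\beta4(t-s_0)-\frac\beta8$$

up to and including the first time that $x$ leaves $I$ or $\tau$ occurs. So $x$ cannot leave $I$ downward. The right side exceeds $1$ at time $s_0+L$, which proves the lemma. ∎

Put $\kappa=\kappa(u)$. A launch *fails* if the event of Lemma 5, with $\beta=u$, does not occur. After a failure the population may be near the unstable zero of $\mu$, where the error $\chi$ could hold it. The next lemma shows that it escapes much sooner than failures recur.

**Lemma 6.** *If $\chi$, $1/N$ and $1/t_0$ are small enough, then at any stopping time before $\tau$, the remaining duration of the current excursion, stopped at $\tau$, has conditional second moment at most $K'e^{\kappa N/2}$. Here $K'$ does not depend on the graph or on $t_0$.*

*Proof.* Choose $\omega\in(0,1/2)$ with $(u\theta e^{-2})^\omega\ge e^{-\kappa/8}$. Suppose that $\mu\ge0$ at the given time, the other case being symmetric.

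During the excursion, upward switches have total rate at least $u\theta N$, and all switches have total rate at most $2N$. So with conditional probability at least $u\theta e^{-2}$, the next switch is upward and occurs within time $1/N$. Require this $\lceil\omega N\rceil$ times in succession, or until the excursion ends. This takes time at most one.

If neither the end of the excursion nor $\tau$ has occurred, $x$ has risen by at least $\omega$. With the old values of $y$ and $z$, (B3) gives $\mu\ge\gamma\omega\theta/4$ on $[x,1-\theta]$. For large $t_0$ the state is therefore $\beta'$-ready, with $\beta'=\gamma\omega\theta/8$. For large $N$, Lemma 5 then succeeds with probability at least $1/2$.

Altogether, the stopped excursion ends within time $1+8/\beta'$ with conditional probability at least

$$\tfrac12u\theta e^{-2}e^{-\kappa N/8}\ge e^{-\kappa N/4}.$$

Repeating the attempt and comparing with a geometric variable proves the lemma. ∎

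If the $j$th excursion is launched before $\tau$ and its launch fails, let $Y_j$ be the time from its launch to its end, stopped at $\tau$. Otherwise let $Y_j=0$. Let $\mathcal F_j$ be the history up to the end of the $j$th excursion, stopped at $\tau$. Failure is decided within time $8/u$ of the launch. Lemmas 5 and 6 therefore give

$$\mathbb E[Y_j^2\mid\mathcal F_{j-1}]\le2e^{-\kappa N}\big((8/u)^2+K'e^{\kappa N/2}\big).$$

The conditional means and variances of the $Y_j$ are thus exponentially small in $N$, uniformly in $j$. Apply (A1), with $t_0$ replaced by $1$, to $\sum_{j\le n}(Y_j-\mathbb E[Y_j\mid\mathcal F_{j-1}])$. With probability tending to one as $N\to\infty$,

$$\sum_{j\le n}Y_j\le\frac n{N^2}\qquad\text{for all }n\ge1.\tag{B5}$$

### B.4 End of the proof of part (i)

Work on the event that $\tau_1=\infty$ and (B5) holds. Its probability is at least $1-\varepsilon$ for small $\lambda$ and large $t_0$. Suppose that $t=\tau_2$ is finite.

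Call a time *fast* if $|\mu|\ge u/2$. By (A5), the fast times in $[0,t]$ have measure at most $4\chi\hat t/u^2$. At most $4N\hat t$ excursions have started by time $t$. By (B5), failed launches therefore account for time at most $4\hat t/N$.

By Lemma 4, every time with $x\in[3\theta,1-3\theta]$ is fast or follows a failed launch in the same excursion. Hence

$$V(t)\le3\theta t+\Big(\frac\chi{u^2}+\frac1N\Big)\hat t<4\theta\hat t$$

for small $\chi$ and large $N$. The definition of $\tau_2$ then forces $z(t)=P+a/4$.

Let $t_1$ be the last time before $t$ at which $z=P+a/2$. It exists because $q>R>P+a$. On $[t_1,t]$, (B4) and (B1) give $\Gamma\ge\delta a/32$. At any time in this interval with $x\le1/2$,

$$\mu\ge u(1-2x)+\frac{\delta a}{64}x\ge u,$$

so that time is fast. Since $a<T-P$, we also have

$$\frac d{ds}\Big[n_D\Big(z-P-\frac a2\Big)\Big]=(1-x)\Big((T-P)x-\frac a2\Big)\ge-\frac a2\,\mathbf 1\{x\le1/2\}.$$

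Integration over $[t_1,t]$ gives $n_D(t)\le8\chi\hat t/u^2$. But $n_D\ge t_0+V\ge\nu\hat t$ by (A5). This is a contradiction once $\chi<\nu u^2/8$. Hence $\tau_2=\infty$, and (i) is proved. ∎

### B.5 Proof of part (ii)

Put $a'=3(T-R)-(R-P)>0$ and $y^*=R+a'/4\le T$. Since $\mathcal L\eta_i\ge u-3\eta_i$, (A1) shows that every individual almost surely cooperates for an infinite total time. So eventually $y_i\le y^*$ for all $i$, while always $z_i\ge P$.

We use the monotonicity of $h$, Step 2 of Lemma 2 and Lemma 1(a). For small $\delta$ and all large times they give

$$\mathcal Lx\le\mu(x,y^*,P)+K\lambda\le u(1-2x)-\gamma'x(1-x)+K\lambda,\qquad\gamma'=\frac{\delta a'}{16}.$$

Now

$$u(1-2x)-\gamma'x(1-x)=u(1-x)-\gamma'x\Big(1-x+\frac u{\gamma'}\Big).$$

For the bounded function $\psi(x)=-\log(1-x+u/\gamma')$ we obtain $\mathcal L\psi\le u-\gamma'x+K_u\lambda$, using $1/N\le\lambda$ for the second-order term. By (A1), almost surely

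$$\limsup_{t\to\infty}X(t)\le\frac{u+K_u\lambda}{\gamma'}.$$

This is at most $\varepsilon$ if first $u$ and then $\lambda$ is small. ∎

## Appendix C: Proof of Theorem 2

Here constants may depend on the graph and on all parameters except $u$. Let $n=Nx$.

### C.1 The rare-mutation limit

The argument adapts the reduction of Fudenberg and Imhof [17] to a process with memory. Let $p_0$, $p_1$ and $p_*$ be the fractions of $[0,t]$ spent in the all-defector state, the all-cooperator state and the mixed states.

In a mixed state some defector has a cooperating neighbor. Since the records are bounded, $n$ increases at a rate of at least some $r_0>0$. It decreases at a rate of at most $2N$. For a large constant $\Lambda$, the drift of $\Lambda^n$ is therefore at least $1$ in mixed states, at least $u$ when $n=0$, and at least $-Ku$ when $n=N$. By (A1), and by the same argument for $\Lambda^{N-n}$, almost surely as $t\to\infty$,

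$$p_*+up_0\le Kup_1+o(1),\qquad p_*+up_1\le Kup_0+o(1).$$

So $p_*\le Ku+o(1)$, and both $p_0$ and $p_1$ are at least $1/(K+1)-o(1)$. It follows from (3) that

$$y_i=R+O(u)+o(1),\qquad z_i=P+O(u)+o(1).$$

Let $\psi(\eta)$ be the fixation probability of cooperation from $\eta$ in the model without mutation of Section 3.2. It is harmonic for that model, so in mixed states $\mathcal L\psi=O(u)+o(1)$. Its drift is $uN\rho_C$ when $n=0$ and $-uN\rho_D$ when $n=N$. Averaging over time gives

$$uN(\rho_Cp_0-\rho_Dp_1)=O(u^2)+o(1).$$

Since $p_0+p_1=1-p_*$ and $|X(t)-p_1|\le p_*$, the first assertion follows.

### C.2 Weak selection

We use the standard expansion around the voter model [2, 3]. In the model without mutation, (2) gives $\mathcal Ln=\frac\delta4Q(\eta)+O(\delta^2)$ in mixed states, where

$$Q(\eta)=\langle\Pi-\alpha,(I-A)\eta\rangle+2\langle\Pi,(I-A^2)\eta\rangle$$

and $I$ is the identity matrix. Let $\mathbb E^0$ refer to the neutral process started from one uniformly placed cooperator. Optional stopping, together with the neutral symmetry $\eta\leftrightarrow1-\eta$, gives

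$$N(\rho_C-\rho_D)=\frac\delta4\,\mathbb E^0\!\int_0^\infty\big[Q(\eta)+Q(1-\eta)\big]dt+O(\delta^2).$$

Up to constant vectors,

$$\begin{aligned}\Pi(\eta)-\Pi(1-\eta)&=(R+S-T-P)\eta+(R-S+T-P)A\eta,\\ \alpha(\eta)-\alpha(1-\eta)&=-2(R-P)\eta.\end{aligned}$$

Put $w_j=\mathbb E^0\int_0^\infty\langle\eta,(I-A^j)\eta\rangle\,dt$. The expectation above equals

$$2(R-P)w_1+(R+S-T-P)(w_1+2w_2)+(R-S+T-P)(w_2+2w_3-3w_1).\tag{C1}$$

For a symmetric matrix $B$ with constant diagonal, the neutral drift of $\langle\eta,B\eta\rangle$ is

$$\langle B\eta,(A-I)\eta\rangle+B_{11}\langle\eta,(I-A)\eta\rangle.$$

The neutral fixation probability is $1/N$. Apply optional stopping with $B$ equal to the all-ones matrix, to $A$ and to $A^2$, whose diagonal entries are $1$, $0$ and $1/k$. This gives

$$w_1=N-1,\qquad w_1-w_2=1,\qquad w_2-w_3+\frac{w_1}k=1-\frac1k.$$

Hence $w_2=N-2$ and $w_3=N-3+N/k$. Substituting in (C1) yields (7). ∎
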